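# Compression by Diffusion Reaches the Information Bottleneck Bound in Wide Chaotic Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The Information Bottleneck (IB) theory of deep learning predicts that gradient noise pushes the layers of a network onto the optimal IB curve. We prove this prediction for a class of nonlinear deep networks, trained end to end on the cross-entropy by gradient descent with Gaussian noise and weight decay. The data are any $n$ separated unit vectors, with $n$ large and label probabilities bounded away from zero. The network has $O(\log n)$ tanh layers of polynomial width in the chaotic phase, followed by a narrower softmax layer. Each layer is viewed as a channel whose only randomness is the training noise.

After polynomially many steps, every layer is within any fixed $\varepsilon$ of the global IB optimum. The trade-off parameter $\beta$ equals the inverse temperature per pattern. An all-tanh network has the same property at equilibrium. We also show that this optimality has a price. In any architecture with bounded logits at thermal equilibrium, if a layer and its decoder are $\varepsilon$-optimal at this $\beta$, then the leave-one-out predictions carry only $O(\varepsilon)$ information about the label.

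## 1 Introduction

The IB describes the best possible trade-off between the information that a representation keeps about an input $X$ and about a label $Y$ (Tishby et al., 1999). Tishby and Zaslavsky (2015) proposed measuring the layers of Deep Neural Networks (DNNs) against this trade-off. Shwartz-Ziv and Tishby (2017) then reported that trained layers end up close to the optimal curve and satisfy the IB equations, although the loss contains no information term.

The thesis of Shwartz-Ziv (2022) attributes this to diffusion of the weights. It asks whether diffusion can take the layers all the way to the IB bound, and how this affects generalization. Its analysis gives a decreasing upper bound on the input information of a layer. Such a bound does not give optimality, since noise can lower information without producing the particular encoder that the IB requires. Later work questioned both the measurements and the mechanism (Saxe et al., 2018; Goldfeld et al., 2019).

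In this work we prove that diffusion does reach the bound in wide chaotic networks. To our knowledge, this is the first proof that training a nonlinear DNN with no information term in its loss attains the IB optimum for general label rules and arbitrary $\beta$.

### 1.1 Contributions of this work

All results concern finite data and the Gaussian training noise specified in Section 2.

- With a softmax last hidden layer, training brings every layer to the IB optimum in polynomial time. The layers also satisfy the IB equations (Theorem 1).
- With tanh hidden layers only, the same holds at equilibrium (Theorem 2).
- When the rule has a sufficient statistic with few values, the binned output of a single deterministic trained network is an optimal channel from that statistic (Theorem 3).
- In every architecture with bounded logits at equilibrium, optimality at the $\beta$ set by the temperature rules out generalization to held-out patterns (Theorem 4).

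## 2 Preliminaries and Notations

### 2.1 The data

Fix a finite label set $\mathcal Y$ and constants $\beta,b>0$. The input $X$ is uniform on $x_1,\dots,x_n\in\mathbb R^d$, and $p_i=p(\cdot\mid x_i)$. We call a family of vectors *separated* if they have unit norm and their pairwise inner products are at most $1-1/n$ in absolute value.

The data are *admissible* if the patterns are separated and $p_i(y)\ge e^{-2b}$ for all $i,y$. For example, all binary patterns of a given length are separated after appending a constant coordinate and normalizing. We write $D[\cdot\|\cdot]$ for the KL divergence and use natural logarithms.

### 2.2 The Information Bottleneck

A representation $R$ satisfies the Markov condition $Y-X-R$. Let
$$\mathcal F(R)=I(X;R)-\beta I(R;Y),\qquad \mathcal F^*=\min_R\mathcal F(R).$$
A layer of a network comes with a decoder $Q=q(R)$, the predicted label distribution. We measure the two together by the *optimality gap*
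$$\Delta(R)=\mathcal F(R)-\mathcal F^*+\beta\,\mathbb E\,D\big[p(y\mid R)\,\big\|\,Q\big]. \tag{1}$$

If $\Delta(R)\le\varepsilon$, then $R$ lies at most $\varepsilon/\beta$ below the information curve, and its decoder is within $\varepsilon/\beta$ of the Bayes decoder. By Lemma 1 in Appendix A, the encoder equation
$$p(r\mid x_i)\propto p(r)\,e^{-\beta D[p_i\|q(r)]} \tag{2}$$
then also holds, up to $\varepsilon$ in average KL divergence.

### 2.3 The network

Let $\sigma=\tanh/(\mathbb E\tanh^2G)^{1/2}$, where $G$ is standard normal. Then $|\sigma|,|\sigma'|\le2$. Also $\sigma'(0)>1$, which places the network in the chaotic phase. The *body* has $K$ fully connected layers of width $N$:
$$T_1=\sigma(W_1x),\qquad T_k=\sigma\big(W_kT_{k-1}/\sqrt N\big),\qquad Z=AT_K/\sqrt N\in\mathbb R^m .$$
A *head* with weights $V$ maps $Z$ to the prediction $Q=q_V(Z)$. We consider two heads, with tanh applied entrywise.

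- **Softmax head.** $T_{K+1}=\mathrm{softmax}(n^6Z)$ and $Q=\mathrm{softmax}\big(b\tanh(V)\,T_{K+1}\big)$, with $V\in\mathbb R^{|\mathcal Y|\times m}$.
- **Tanh head.** $T_{K+1}=\tanh Z$, $\;T_{K+2}=\tanh(V_1T_{K+1}+v_1)\in\mathbb R^m$, and $Q=\mathrm{softmax}\big(b\tanh(V_2T_{K+2}+v_2)\big)$.

In both cases $Q$ lies in the compact set $\mathcal Q=\mathrm{softmax}([-b,b]^{\mathcal Y})$.

### 2.4 Training the network

Let $\theta\in\mathbb R^M$ collect all the weights, and let
$$\mathcal L(\theta)=\beta\sum_{i=1}^nD\big[p_i\,\|\,Q(x_i)\big].$$
Up to an additive constant, this is $\beta n$ times the mean cross-entropy. The weights start from the standard Gaussian distribution $\gamma$ and follow the Langevin dynamics
$$d\theta=-\big(\theta+\nabla\mathcal L(\theta)\big)\,d\tau+\sqrt2\,d\xi, \tag{3}$$
where $\xi$ is a Brownian motion. After rescaling time, this is gradient flow on the mean cross-entropy with temperature and weight decay both equal to $1/(\beta n)$.

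The stationary distribution of (3) is $\rho\propto e^{-\mathcal L}\gamma$. By *noisy gradient descent* with step $h$ we mean the Euler discretization of (3).

### 2.5 Layers as channels

As in the thesis, the diffusion of the weights serves as the channel noise. Fix the initial weights. The weights at time $\tau$ are then random through the training noise alone, and they are independent of $(X,Y)$. We identify layer $k$ with
$$R_k=\big(T_k(X),\ \text{the weights above layer }k\big),$$
and the output layer with $Q(X)$.

Thus $I(X;R_k)$ and $I(R_k;Y)$ are the information values of $T_k$ conditioned on the part of the network that reads it. Each $R_k$ determines the next one, so the layers form a Markov chain ending in $Q$. We use no binning and add no noise to the activations.

## 3 The IB Optimality of the Layers

Throughout, the depth and width satisfy
$$K=\lceil c_1\log n\rceil,\qquad N\ge\max(d,\,n^{c_2}),$$
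where $c_1,c_2$ are sufficiently large absolute constants.

### 3.1 Convergence to the bound

**Theorem 1.** *For every $\beta,b,\mathcal Y$ and $\varepsilon>0$ there are $\lambda\in(0,1)$ and $n_0$ with the following property. Take any admissible data with $n\ge n_0$, and the softmax head with $m=\lceil\lambda n\rceil$. With probability at least $1-1/n$ over the initial weights,*
$$\Delta(R)\le\varepsilon\quad\text{for every hidden layer and for the output}$$
*at all times $\tau\ge N^3$ of (3). The same holds after $N^{15}$ steps of noisy gradient descent with step $N^{-12}$.*

The proof is given in Appendices A–E.

At $\tau=0$, each layer of the body is deterministic and almost surely injective on the patterns, so $I(X;R_k)=\log n$. After training, $I(X;R_k)\le\beta I(X;Y)+\varepsilon$, because $\mathcal F^*\le0$. Diffusion therefore removes all but a bounded part of the input information, and what it keeps is nearly optimal among all stochastic encoders.

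The lower bound on $p_i(y)$ is used only to place the optimal decoder in $\mathcal Q$. Without it, the theorem holds with $\varepsilon+\beta|\mathcal Y|e^{-2b}$ in place of $\varepsilon$.

The softmax layer is needed only for the bound on the training time.

**Theorem 2.** *For every $\beta,b,\mathcal Y$ and $\varepsilon>0$ there are $m$ and $n_0$ such that the following holds for admissible data with $n\ge n_0$ and the tanh head of width $m$. When the weights have the stationary distribution $\rho$, every hidden layer and the output satisfy $\Delta(R)\le\varepsilon$.*

### 3.2 The compression mechanism

The rate term $I(X;R)$ is absent from the loss. It enters through the entropy of the weights, in three steps.

First, depth erases the geometry of the patterns. Under $\gamma$, the vectors $Z(x_1),\dots,Z(x_n)$ are almost independent standard Gaussians. Given the head, the predictions are then almost independent draws from one distribution $\nu_V$ on $\mathcal Q$.

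Second, integrating out the body gives the head the weight $e^{-n\Phi(\nu_V)}$, where
$$\Phi(\nu)=-\frac1n\sum_i\log\int e^{-\beta D[p_i\|q]}\,\nu(dq). \tag{4}$$
The minimum of $\Phi$ is the IB optimum, up to a known constant. The head has few weights, so it can approach this minimum at a small cost in entropy per pattern.

Third, the loss of one pattern hardly affects the distribution of the representation of another. This is true even in the first layer, where the patterns are strongly correlated. Each pattern is therefore reweighted only by its own loss, which gives the form of equation (2).

### 3.3 A single trained network

Theorems 1 and 2 average over the training noise. When many patterns share a label distribution, the irrelevant part of the input can supply the randomness instead.

Suppose that $S=S(X)$ takes at most $J$ values and determines $p(\cdot\mid X)$. Partition $\mathcal Q$ into at most $J$ bins, such that $q(y)\le e^\omega q'(y)$ for all $y$ whenever $q,q'$ share a bin. Let $\hat Q$ be the bin of $Q(X)$. For fixed weights $\theta$, define
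$$\hat\Delta(\theta)=I(S;\hat Q)-\beta I(\hat Q;Y)-\mathcal F^* .$$

**Theorem 3.** *In the setting of Theorem 1 or 2, with $n_0$ depending also on $J$, we have $\hat\Delta\ge0$ and $\mathbb E_\rho\hat\Delta\le\varepsilon+\beta\omega$. For the softmax head, also $\mathbb E\,\hat\Delta(\theta(\tau))\le\varepsilon+\beta\omega$ for every $\tau\ge N^3$.*

The proof is given in Appendix F. By Markov's inequality, when $\varepsilon$ and $\omega$ are small, most individual training runs end near the curve in the coordinates $\big(I(S;\hat Q),I(\hat Q;Y)\big)$.

## 4 Compression and Generalization

The networks above reach the bound by ignoring the geometry of the patterns. The next theorem shows that no other architecture can avoid the consequence for generalization.

Consider any model with predictions $Q_\theta(x)\in\mathcal Q$, any prior $\pi$ on $\theta$, and the equilibrium $\rho\propto e^{-\mathcal L}\pi$. Let $\rho^{-i}$ be the equilibrium with the $i$-th term removed from $\mathcal L$. Given $X=x_i$, let $Q^-$ be the prediction at $x_i$ of a model drawn from $\rho^{-i}$. This is the leave-one-out prediction.

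**Theorem 4.** *Let $B=\beta(2b+\log|\mathcal Y|)$ and $\theta\sim\rho$. For every representation $R$ that determines the prediction $Q=Q_\theta(X)$,*
$$I(Q^-;Y)\le I(X;Q^-)\le e^{B}\,\Delta(R).$$

The proof is given in Appendix F.

If the held-out predictions carry $\iota$ nats about the label, then every layer has a gap of at least $e^{-B}\iota$. At the $\beta$ set by the temperature, a model at equilibrium cannot both attain the IB optimum and generalize to unseen patterns. The theorem does not concern other values of $\beta$, and it leaves room for partial compression to help generalization.

## 5 Relation to Other Works

**Information compression.** Saxe et al. (2018) found that measured compression depends on the activation function. Amjad and Geiger (2020) and Goldfeld et al. (2019) explained why a deterministic network has infinite or essentially constant input information, so that some source of randomness is required. Achille and Soatto (2018) bounded the information in the activations by the information in the weights.

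The closest rigorous result on training that we know is due to Sakamoto and Sato (2025). They bound $I(X;T\mid Y)$ for a noisy last layer by its within-class variance, and show that weight decay reduces this variance. Beneventano et al. (2024) show that SGD removes irrelevant input directions in linear networks. These works bound redundant information. Theorem 1 identifies the optimal encoder, at every $\beta$ and in every layer.

**Generalization and compression.** Kawaguchi et al. (2023) bound the generalization gap using the information in both the layer and the learned encoder. Xiao et al. (2020) showed that very deep, infinitely wide chaotic networks generalize poorly. Theorem 4 derives the failure from IB optimality itself.

**Methods.** Decorrelation with depth goes back to Poole et al. (2016), and was quantified by Agarwal et al. (2021). Agrawal et al. (2020) studied wide networks with narrow layers. The functional (4) is classical (Blahut, 1972), as is the rate-distortion view of the IB (Harremoës and Tishby, 2007). Rose (1994) and Yang et al. (2023) minimize such functionals with algorithms designed for that purpose.

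Our mixing proof uses Helffer's spectral gap criterion in the form given by Ledoux (2001), its application to convex mean-field energies by Wang (2024), and a two-scale argument in the style of Grunewald et al. (2009). Tsipory et al. (2026) also carry a kernel estimate from the initialization along a Langevin trajectory.

## 6 Discussion and Conclusions

We proved that noisy training solves the IB problem in every layer of a wide chaotic network with a softmax head, in polynomial time. The temperature selects the point on the information curve. We also showed that reaching this point at equilibrium is incompatible with generalization to unseen patterns. The IB theory presents optimality and generalization as two effects of diffusion, but in this setting they compete.

The analysis has several limits:

- The noise is isotropic and is accompanied by weight decay. We do not treat mini-batch noise.
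- The width, the number of steps and $n_0$ are far from practical.
- We describe the end of training, and not the division of the trajectory into two phases.
- All our layers reach the same trade-off $\beta$, whereas the experiments in the thesis place different layers at different values.

Whether layer-dependent noise can spread the layers along the curve remains open.

## Appendix A – The variational formula

In all appendices, $n$ is large. Constants $c,C$ and $O(\cdot)$ may depend on $\beta,b,\mathcal Y,\varepsilon,J$, but not on the data or on $N$. The exponent in $n^{O(1)}$ is absolute and does not depend on $c_2$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm, and $\gamma$ for the standard Gaussian distribution in any dimension.

With $B$ as in Theorem 4, we have $0\le\beta D[p_i\|q]\le B$ on $\mathcal Q$. Hence
$$e^{-Bn}\le d\rho/d\gamma\le e^{Bn}. \tag{5}$$
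Set $\Phi^*=\mathcal F^*+\beta I(X;Y)$ and $p_X=p(\cdot\mid X)$.

**Lemma 1.** *Let $Q=q(R)\in\mathcal Q$ have law $\nu$. Let $P_i$ be the law of $R$ given $x_i$, and let $\tilde P_i$ be the normalized right side of (2). Then*
$$\Delta(R)=I(X;R)+\beta\,\mathbb E D[p_X\|Q]-\Phi^*=\frac1n\sum_iD[P_i\|\tilde P_i]+\Phi(\nu)-\Phi^*. \tag{6}$$
*Moreover, $\Phi\ge\Phi^*$. For admissible data, some $\nu^*$ on $\mathcal Q$ attains equality.*

*Proof.* The first equality follows from
$$\mathbb E D[p_X\|Q]=I(X;Y)-I(R;Y)+\mathbb E D[p(y\mid R)\|Q].$$
The second follows by expanding $\log(dP_i/d\tilde P_i)$.

Given any $\nu$, take $R=Q$ with encoder $P_i\propto e^{-\beta D[p_i\|q]}\nu(dq)$. Then
$$\Phi^*\le I(X;R)+\beta\,\mathbb E D[p_X\|Q]\le\frac1n\sum_iD[P_i\|\nu]+\beta\,\mathbb E D[p_X\|Q]=\Phi(\nu).$$

Now take an optimal $R$ with its Bayes decoder, so that $\Delta(R)=0$. This decoder is a mixture of the $p_i$. Its entries are at least $e^{-2b}$, so it lies in $\mathcal Q$. By (6), its law $\nu^*$ has $\Phi(\nu^*)\le\Phi^*$. ∎

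Without the lower bound on $p_i$, replace the Bayes decoder $q$ by $q'\propto\max(q,e^{-2b})$. Then $q'\in\mathcal Q$ and $q'\ge q/(1+|\mathcal Y|e^{-2b})$. This gives $\Phi(\nu^*)\le\Phi^*+\beta|\mathcal Y|e^{-2b}$, which is the only change needed for the remark after Theorem 1.

## Appendix B – Depth separates the patterns

**Lemma 2.** *Let $u_1,\dots,u_r$ be separated inputs of any dimension, with $r\le2n$. Put $\Sigma_{ij}=\langle T_K(u_i),T_K(u_j)\rangle/N$. Under $\gamma$, we have $\|\Sigma-I\|\le n^{-5}$ with probability at least $1-e^{-\sqrt N}$.*

*Proof.* For a covariance matrix $\Gamma$, let $\Psi(\Gamma)_{ij}=\mathbb E\,\sigma(G_i)\sigma(G_j)$ with $G\sim\mathcal N(0,\Gamma)$. The map $\Psi$ preserves a unit diagonal. By the Hermite expansion, it sends a correlation $s$ to $\sum_{j\text{ odd}}a_js^j$, where $a_j\ge0$ and $\sum_ja_j=1$. Since $\sigma$ is not linear, $\alpha=1-a_1>0$.

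An absolute correlation $s<1$ is therefore sent to some $s'\le s(1-\alpha+\alpha s)$, and
$$\frac{s'}{1-s'}\le\frac{s}{1-s}\cdot\frac{1-\alpha+\alpha s}{1+\alpha s}\le\frac1{1+\alpha}\cdot\frac s{1-s}.$$
Initially $s/(1-s)\le n$. For $c_1\ge8/\log(1+\alpha)$, the off-diagonal entries after $K$ iterations of $\Psi$ are thus at most $n^{-7}$ in absolute value.

Let $\Sigma^{(k)}$ be the normalized Gram matrix of layer $k$, and let $\Sigma^{(0)}$ be the Gram matrix of the inputs. Given layer $k-1$, each entry of $\Sigma^{(k)}$ is an average of $N$ independent variables in $[-4,4]$. Its mean is the corresponding entry of $\Psi(\Sigma^{(k-1)})$. By Hoeffding's inequality, all these deviations are at most $N^{-1/5}$, except with probability $8n^2Ke^{-N^{3/5}/32}\le e^{-\sqrt N}$.

Since $\sigma,\sigma',\sigma''$ are bounded, Gaussian interpolation shows that $\Psi$ is Lipschitz in the maximum-entry norm, with an absolute constant $C_0\ge1$. The accumulated error is at most $KC_0^KN^{-1/5}\le n^{-7}$ for large $c_2$. Hence $\|\Sigma-I\|\le4n^{-6}$. ∎

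**Lemma 3.** *Let $r\le2n$ and $m\le n$, and let $\varphi_1,\dots,\varphi_r:\mathbb R^m\to[e^{-B},1]$ be measurable. Then*
$$\mathbb E\prod_j\varphi_j(Z_j)=e^{O(n^{-3})}\prod_j\int\varphi_j\,d\gamma$$
*in each of the following cases:*

*(a) The $Z_j$ are the columns of a matrix with independent $\mathcal N(0,\Sigma)$ rows, where $\|\Sigma-I\|\le2n^{-5}$.*

*(b) $Z_j=Z(u_j)$ for separated inputs, and the weights have law $\gamma$.*

*The same holds with any fixed constant in place of $B$.*

*Proof.* (a) Let $P,P'$ be the laws of the matrix $\mathbf Z=(Z_j)$ for row covariances $\Sigma$ and $I$, in either order. Then
$$|\log dP/dP'|\le Cn^{-5}(mr+|\mathbf Z|^2).$$
Put $\varphi=\prod_j\varphi_j$ and let $P''\propto\varphi P'$, so that $P''\le e^{Br}P'$. By Jensen's inequality,
$$\mathbb E_{P''}|\mathbf Z|^2\le8\log\mathbb E_{P''}e^{|\mathbf Z|^2/8}\le8(Br+mr).$$
By Jensen's inequality again,
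$$\log\frac{\mathbb E_P\varphi}{\mathbb E_{P'}\varphi}\ge\mathbb E_{P''}\log\frac{dP}{dP'}\ge-Cn^{-3}.$$
Exchanging $P$ and $P'$ gives the other direction.

(b) Condition on $W_1,\dots,W_K$ and apply Lemma 2 and (a). The exceptional event contributes at most $e^{-\sqrt N}$, while the product of the integrals is at least $e^{-2Bn}$. ∎

## Appendix C – The layers at equilibrium

For either head, let $\nu_V$ be the law of $q_V(G)$ with $G\sim\mathcal N(0,I_m)$. Define
$$\varphi_i=e^{-\beta D[p_i\|Q(x_i)]},\qquad z_i(V)=\int e^{-\beta D[p_i\|q]}\,\nu_V(dq),\qquad \mathcal Z(V)=\mathbb E_\gamma\Big[\prod_i\varphi_i\,\Big|\,V\Big].$$
Lemma 3(b) gives, uniformly in $V$,
$$\mathcal Z(V)=e^{O(n^{-3})}\prod_iz_i(V)=e^{-n\Phi(\nu_V)+O(n^{-3})}. \tag{7}$$

**Proposition 4.** *Under $\rho$, every layer satisfies*
$$\Delta(R)\le-\frac1n\log\mathbb E_\gamma\,e^{-n\Phi(\nu_V)}-\Phi^*+O(n^{-3}).$$

*Proof.* By (6) and the data processing inequality, it suffices to treat $R_1$. Fix $V$ and $i$. Until the last paragraph, all expectations are conditional on $V$.

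Let $U_i=(W_1x_i,W_2,\dots,W_K,A)$. Under $\gamma$ this vector is standard Gaussian, whatever $i$ is. It determines $\varphi_i$. Put
$$g_i=\mathbb E_\gamma\Big[\prod_{j\ne i}\varphi_j\,\Big|\,U_i\Big].$$
The law $\rho_i$ of $U_i$ under $\rho(\cdot\mid V)$ has density $\varphi_ig_i/\mathcal Z(V)$ with respect to $\gamma$. By Jensen's inequality,
$$D[\rho_i\|\gamma]+\beta\,\mathbb E_\rho D[p_i\|Q(x_i)]=\mathbb E_\rho\log\frac{g_i}{\mathcal Z(V)}\le\log\frac{\mathbb E_\gamma[\varphi_ig_i^2]}{\mathcal Z(V)^2}. \tag{8}$$

To compute the numerator, we represent two copies of the network as one network on more inputs. Let $s_j=\langle x_i,x_j\rangle$, and let $W_1'$ be an independent copy of $W_1$. Give the network the first-layer matrix $[W_1,W_1']$ and the $2n-1$ inputs
$$u_j=(x_j,0)\quad(1\le j\le n),\qquad u_j'=(s_jx_i,\ x_j-s_jx_i)\quad(j\ne i).$$
Their first-layer pre-activations are, respectively,
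$$s_jW_1x_i+W_1(x_j-s_jx_i)\qquad\text{and}\qquad s_jW_1x_i+W_1'(x_j-s_jx_i).$$
Each vector $x_j-s_jx_i$ is orthogonal to $x_i$. Given $U_i$, the two families indexed by $j\ne i$ are therefore independent and identically distributed. Consequently $\mathbb E_\gamma[\varphi_ig_i^2]$ is the expected product of the loss factors of all $2n-1$ inputs, where $u_j$ and $u_j'$ both carry the label distribution $p_j$.

These inputs are separated. They are unit vectors, $\langle u_j',u_l'\rangle=\langle x_j,x_l\rangle$, and $\langle u_j,u_l'\rangle=s_js_l$ with $|s_l|\le1-1/n$. Lemma 3(b) gives
$$\mathbb E_\gamma[\varphi_ig_i^2]=e^{O(n^{-3})}\,z_i\prod_{j\ne i}z_j^2 .$$
By (7), the right side of (8) is $-\log z_i(V)+O(n^{-3})$.

Now let $U=U_i$ when $X=x_i$. Since $R_1$ is a function of $(U,V)$ and $V$ is independent of $X$,
$$I(X;R_1)\le I(X;U\mid V)\le\mathbb E_\rho\,\frac1n\sum_iD[\rho_i\|\gamma].$$
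Averaging (8) over $i$ and $V$ gives
$$\Delta(R_1)\le\mathbb E_\rho\Phi(\nu_V)-\Phi^*+O(n^{-3}).$$
Finally, under $\rho$ the head has density $\mathcal Z(V)/\mathbb E_\gamma\mathcal Z(V)$ with respect to $\gamma$. Nonnegativity of the KL divergence gives $\mathbb E_\rho\log\mathcal Z(V)\ge\log\mathbb E_\gamma\mathcal Z(V)$. Applying (7) to both sides completes the proof. ∎

## Appendix D – The two heads, and proof of Theorem 2

For $v\in\mathbb R^{\mathcal Y}$, write
$$\bar q(v)=\mathrm{softmax}(b\tanh v),\qquad \psi_i(v)=e^{-\beta D[p_i\|\bar q(v)]}.$$
On $\mathcal Q$, the functions $e^{-\beta D[p_i\|\cdot]}$ are uniformly Lipschitz and at least $e^{-B}$. Hence $\Phi$ is Lipschitz in the Wasserstein-1 distance, with a constant $C$ depending only on $\beta,b,\mathcal Y$. Distances between measures in this appendix are Wasserstein-1 distances.

**Lemma 5.** *For the softmax head with $\lambda$ small enough, and for the tanh head with $m$ a large enough constant,*
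$$-\frac1n\log\mathbb E_\gamma\,e^{-n\Phi(\nu_V)}\le\Phi^*+\varepsilon/2 .$$

*Proof. Softmax head.* Let $V_j$ be the columns of $V$, and put $\hat\nu_V=\frac1m\sum_j\delta_{\bar q(V_j)}$. The two largest coordinates of $G$ differ by less than $n^{-5}$ with probability at most $m^2n^{-5}\le n^{-3}$. Otherwise, $\mathrm{softmax}(n^6G)$ is within $2me^{-n}$, in $\ell_1$, of the basis vector at the largest coordinate. The index of that coordinate is uniform. Thus, uniformly in $V$,
$$z_i(V)=\frac1m\sum_j\psi_i(V_j)+O(n^{-3}),\qquad n\Phi(\nu_V)=n\Phi(\hat\nu_V)+O(n^{-2}). \tag{9}$$

Fix $\delta>0$. For large $m$, the measure $\nu^*$ is within $\delta$ of the empirical measure of some points $q_1,\dots,q_m\in\mathcal Q$. To find them, move $\nu^*$ to a finite $\delta/2$-net and round the weights.

The law of $\bar q(V_j)$ has full support on the compact set $\mathcal Q$. It therefore gives mass at least $c(\delta)>0$ to every $\delta$-ball centered in $\mathcal Q$. With probability at least $c(\delta)^m$, each $\bar q(V_j)$ is within $\delta$ of $q_j$. The left side of the lemma is thus at most
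$$\Phi^*+2C\delta+\lambda\log\frac1{c(\delta)}+o(1).$$
Choose $\delta$ first and then $\lambda$.

*Tanh head.* Cover the probability measures on $\mathcal Q$ by finitely many $\delta$-balls, whose centers have finitely many atoms, all of the form $\bar q(v)$. Each center is the law of $\bar q(f(\tanh G_1))$ for a step function $f:(-1,1)\to\mathbb R^{\mathcal Y}$.

One steep tanh unit per jump approximates $f$ pointwise away from its jumps. So for a large enough constant $m$, each center is within $\delta$ of some $\nu_V$. The map $V\mapsto\nu_V$ is continuous, and there are finitely many centers. Hence $\nu_V$ is within $3\delta$ of $\nu^*$ with probability at least $c(\delta,m)>0$, uniformly in $\nu^*$. The left side is at most $\Phi^*+3C\delta+O(1/n)$, and we choose $\delta$ small. ∎

Proposition 4 and Lemma 5 show that, for both heads and every layer,
$$\Delta(R)\le\varepsilon/2+o(1)\quad\text{under }\rho. \tag{10}$$
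This proves Theorem 2.

## Appendix E – The training time, and proof of Theorem 1

A probability measure has *gap* $g$ if $g\operatorname{Var}f\le\mathbb E|\nabla f|^2$ for all smooth $f$. We use the following standard facts (see Bakry et al., 2014, for the first two).

- The measure $\gamma$ has gap 1. A product measure has the smallest gap of its factors. Multiplying a density by $e^u$ and renormalizing decreases the gap by at most a factor $e^{\sup u-\inf u}$.
- The Langevin diffusion of a smooth positive probability density $\mu$ on Euclidean space is non-explosive and reversible. Suppose that $\mu$ has gap $g$ and the initial law is at most $\Xi\mu$. Then the total variation (TV) distance to $\mu$ at time $\tau$ is at most $\sqrt\Xi\,e^{-g\tau}$.
- (Girsanov.) Suppose that two processes have the same start, noise $\sqrt2\,d\xi$, and drifts $a,a'$. The KL divergence between their path laws is at most $\frac14\mathbb E\int|a-a'|^2d\tau$, with the expectation under the first law.
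- For the stationary version of (3) and bounded Lipschitz $f$, the decomposition of Lyons and Zheng (1988) and Doob's inequality give
$$\mathbb E\sup_{\tau\le t}f(\theta(\tau))^2\le C\int\big(f^2+t|\nabla f|^2\big)\,d\rho . \tag{11}$$

**Lemma 6** (Helffer; see Ledoux, 2001). *Let $\mu\propto e^{-U}$, where $U$ is smooth with bounded Hessian, and split the coordinates into blocks. Suppose that the conditional law of each block given the others has gap $g$. Suppose also that $\nabla^2U$, with its diagonal blocks removed, is at least $-\eta I$. Then $\mu$ has gap $g-\eta$.*

*Proof.* By the integrated Bochner criterion (Bakry et al., 2014, Proposition 4.8.3), having gap $g$ is equivalent to
$$\mathbb E\big[|\nabla^2f|^2+\langle\nabla^2U\,\nabla f,\nabla f\rangle\big]\ge g\,\mathbb E|\nabla f|^2$$
for all test functions $f$. Apply this to each conditional law and sum over the blocks. The remaining, off-diagonal terms contribute at least $-\eta\,\mathbb E|\nabla f|^2$. ∎

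**Proposition 7.** *Take the softmax head. Let $\mu$ be the law, given $\theta(0)$, of either $\theta(N^3)$ or the discrete iterate in Theorem 1. Then $\mathbb E\,\mathrm{TV}(\mu,\rho)\le n^{-3}$.*

*Proof.* Write $w=(W_1,\dots,W_K)$, and let $\Sigma(w)$ be the matrix of Lemma 2 for the patterns $x_1,\dots,x_n$.

**Step 1: derivative bounds.** Put $t_k=T_k/\sqrt N$, $t_0=x$ and $\Lambda=\prod_{k\ge2}(1+2\|W_k\|/\sqrt N)$. Then $|t_k|\le2$. Let a prime denote the derivative in a unit direction of weight space. Differentiating $t_k=\sigma(W_kt_{k-1})/\sqrt N$ gives
$$|t_k'|\le\frac4{\sqrt N}+\frac{2\|W_k\|}{\sqrt N}|t_{k-1}'|.$$
Since $t_0'=0$, we get $|t_k'|\le4K\Lambda/\sqrt N$. Differentiating again gives
$$|t_k''|\le\frac{CK^2\Lambda^2}{\sqrt N}+\frac{2\|W_k\|}{\sqrt N}|t_{k-1}''|,$$
so $|t_K''|\le CK^3\Lambda^3/\sqrt N$.

The first and second derivatives of $(z,V)\mapsto D[p_i\|q_V(z)]$ are $O(n^6)$ and $O(n^{12})$. Since $Z=At_K$,
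$$|\nabla\mathcal L|\le n^8\Lambda\Big(1+\frac{|A|}{\sqrt N}\Big),\qquad\|\nabla^2\mathcal L\|\le n^{14}\Lambda^3\Big(1+\frac{|A|}{\sqrt N}\Big)^2. \tag{12}$$

Define the good sets
$$\mathcal G=\big\{w:\ \|W_k\|\le3\sqrt N\text{ for }k\ge2,\ \ \|\Sigma(w)-I\|\le n^{-5}\big\},$$
$$\mathcal G'=\big\{\theta:\ w\in\mathcal G,\ |\theta|\le2\sqrt M\big\}.$$
Here $N\le M\le(K+2)N^2$. Lemma 2 and Gaussian concentration give $\gamma(\mathcal G'^{\,c})\le2e^{-\sqrt N}$.

Within distance 4 of $\mathcal G$ we have $\Lambda\le9^K=n^{O(1)}$. For large $c_2$, the bound on $t_K'$ then gives $\|\Sigma(w)-I\|\le2n^{-5}$ in this neighborhood.

Choose a smooth 1-Lipschitz function $\chi(w)\in[0,1]$ that equals 1 within distance 1 of $\mathcal G$ and vanishes beyond distance 4. Mollifying a truncated distance function produces one.

**Step 2: a gap for the head.** Let $\mathcal Z^*(V)=e^{-n\Phi(\hat\nu_V)}$. The measure proportional to $\mathcal Z^*\gamma$ has potential
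$$\tfrac12|V|^2-\sum_i\log F_i,\qquad F_i=\sum_j\psi_i(V_j)\ge me^{-B}.$$
Changing one column changes $\sum_i\log F_i$ by at most $e^Bn/m\le e^B/\lambda$. Each column therefore has conditional gap at least $\exp(-e^B/\lambda)$.

The off-diagonal blocks of the Hessian are those of the positive semidefinite matrix $\sum_i\nabla F_i\nabla F_i^\top/F_i^2$. The diagonal blocks of this matrix have norm $O(n/m^2)=O(1/n)$. Lemma 6 gives a gap of at least $c$.

**Step 3: a conditional gap for $A$.** Fix $V$, a number $s\in[0,1]$, and $w$ with $\|\Sigma-I\|\le2n^{-5}$. We claim that the measure proportional to $e^{-s\mathcal L}\gamma(dA)$ has gap at least $c$.

Let $\mathbf T$ have columns $t_K(x_i)$, and put $\mathbf Z=A\mathbf T$. The matrix $O=\mathbf T\Sigma^{-1/2}$ has orthonormal columns. The component $A(I-OO^\top)$ is a standard Gaussian on its subspace, independent of $AO=\mathbf Z\Sigma^{-1/2}$. Since $\|\Sigma^{-1/2}\|\le2$, it suffices to find a gap for $\mathbf Z$. Its potential is
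$$\tfrac12\operatorname{tr}(\mathbf Z\Sigma^{-1}\mathbf Z^\top)+s\beta\sum_iD[p_i\|q_V(Z_i)].$$
Each column has conditional gap at least $e^{-B}/2$, and the off-diagonal part of the Hessian has norm $O(n^{-5})$. Lemma 6 proves the claim.

**Step 4: a modified equilibrium.** Put $u=(w,V)$ and $\mathcal Z_s(u)=\int e^{-s\mathcal L}\gamma(dA)$. Define
$$\tilde\rho(d\theta)\propto\mathcal Z^*(V)^{1-\chi}\,\mathcal Z_1(u)^{\chi}\ \frac{e^{-\chi\mathcal L}}{\mathcal Z_\chi(u)}\ \gamma(d\theta),\qquad\chi=\chi(w).$$
The factor multiplying $\gamma$ is smooth and lies in $[e^{-2Bn},e^{Bn}]$. It equals $e^{-\mathcal L}$ wherever $\chi=1$. Hence
$$\gamma\le e^{3Bn}\tilde\rho,\qquad\mathrm{TV}(\rho,\tilde\rho)\le2e^{2Bn-\sqrt N}. \tag{13}$$

Where $\chi>0$, Lemma 3(a) and (9) give $|\log(\mathcal Z_1/\mathcal Z^*)|\le1$. The $u$-marginal of $\tilde\rho$ is thus a bounded perturbation of the normalized product $\gamma(dw)\otimes\mathcal Z^*\gamma(dV)$. By Step 2 it has gap at least $c$. By Step 3, every conditional law of $A$ given $u$ also has gap at least $c$. (Where $\chi=0$, that law is $\gamma$.)

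The conditional law of $A$ is at most $e^{Bn}\gamma$. As in Lemma 3, this gives $\mathbb E[|A|^2\mid u]\le8(Bn+mN)$. Together with (12), we obtain
$$\sup_u\ \mathbb E_{\tilde\rho}\big[|\nabla_u(\chi\mathcal L)|^2\,\big|\,u\big]\le n^{O(1)}.$$

For a test function $f$,
$$\nabla_u\mathbb E[f\mid u]=\mathbb E[\nabla_uf\mid u]-\operatorname{Cov}\big(f,\nabla_u(\chi\mathcal L)\,\big|\,u\big).$$
The squared norm of the covariance is at most $n^{O(1)}\operatorname{Var}(f\mid u)$. Therefore
$$\operatorname{Var}f=\mathbb E\operatorname{Var}(f\mid u)+\operatorname{Var}\mathbb E[f\mid u]\le n^{O(1)}\,\mathbb E|\nabla_Af|^2+C\,\mathbb E|\nabla_uf|^2 .$$
So $\tilde\rho$ has gap at least $n^{-O(1)}$.

**Step 5: training stays near the good set.** Apply (11) to $f=\min(1,\operatorname{dist}(\cdot,\mathcal G'))$. Both $f$ and $\nabla f$ vanish almost everywhere on $\mathcal G'$. Using (5) twice, we find that for $\theta(0)\sim\gamma$,
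$$\mathbb P\big(\operatorname{dist}(\theta(\tau),\mathcal G')\ge1\text{ for some }\tau\le N^3\big)\le CN^3e^{2Bn-\sqrt N}\le e^{-n^2}. \tag{14}$$
Outside this event, the drift of (3) agrees along the whole path with the Langevin drift of $\tilde\rho$.

**Step 6: starting from a point.** Let $s=e^{-n^2}$. Given $\theta(0)$, let $\mu_s$ be the law of $\theta(s)$. Let $\mu_s^0$ be the corresponding law when $\mathcal L$ is replaced by 0.

By (5), the unconditional law of $\theta(\tau)$ is always at most $e^{2Bn}\gamma$. By (12) and the independence of the layers under $\gamma$, we have $\mathbb E_\gamma|\nabla\mathcal L|^2\le n^{O(1)}$. Girsanov's bound and Pinsker's inequality give
$$\mathbb E\,\mathrm{TV}(\mu_s,\mu_s^0)\le\big(s\,e^{2Bn}n^{O(1)}\big)^{1/2}\le e^{-n^2/3}.$$

The explicit Ornstein–Uhlenbeck kernel satisfies
$$d\mu^0_s/d\gamma\le(1-e^{-2s})^{-M/2}e^{|\theta(0)|^2/2}.$$
By (13), $\mu_s^0\le e^{n^2M}\tilde\rho$ whenever $\theta(0)\in\mathcal G'$. Run the Langevin diffusion of $\tilde\rho$ from $\mu_s^0$ for time $N^3-s$. By Step 4, its TV distance to $\tilde\rho$ is then at most
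$$\exp\big(n^2M-N^3n^{-O(1)}\big)\le e^{-n^2},$$
for large $c_2$.

Replacing $\mu_s^0$ by $\mu_s$ costs at most $\mathrm{TV}(\mu_s,\mu_s^0)$. Now couple the modified diffusion and (3) from time $s$ onward, using the same starting point and the same noise. They coincide outside the event in (14). Together with (13), this gives $\mathbb E\,\mathrm{TV}(\mu,\rho)\le e^{-n}$ in continuous time.

**Step 7: discrete steps.** Consider the convex set
$$\Omega=\{\theta:\ \|W_k\|\le4\sqrt N\text{ for }k\ge2,\ |\theta|\le3\sqrt M\}.$$
By (12), for large $c_2$ the drift of (3) is bounded by $2N^2$ and is $2N^2$-Lipschitz on $\Omega$. Before the exit from $\Omega$, the mean squared displacement of (3) since the last multiple of $h=N^{-12}$ is at most $8N^4h^2+4Mh\le5N^3h$.

Compare (3) with a hybrid process. The hybrid uses the drift frozen at the last multiple of $h$ until it leaves $\Omega$, and the true drift afterwards. By Girsanov's bound, the KL divergence on $[0,N^3]$ is at most
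$$\tfrac14\cdot N^3\cdot4N^4\cdot5N^3h=5N^{-2}.$$
By Pinsker's inequality and (14), the hybrid leaves $\Omega$ with probability at most $e^{-n^2}+C/N$. Until then, it agrees with noisy gradient descent at the multiples of $h$. The discrete iterate therefore satisfies $\mathbb E\,\mathrm{TV}(\mu,\rho)\le2e^{-n}+C/N\le n^{-3}$. ∎

**Proof of Theorem 1.** By Markov's inequality, with probability at least $1-1/n$ both laws in Proposition 7 are within $\delta=1/n$ of $\rho$. In continuous time this persists for all $\tau\ge N^3$, because the TV distance to $\rho$ cannot increase.

Couple the trained weights with weights drawn from $\rho$, so that they differ with probability at most $\delta$. Let $R,R'$ be the two versions of a layer, and let $E$ indicate that the weights differ. With $h_2$ the binary entropy,
$$I(X;R)\le I(X;R')+H(E)+I(X;R\mid R',E)\le I(X;R')+h_2(\delta)+\delta\log n .$$
The loss term in (6) changes by at most $B\delta$. By (10), $\Delta(R)\le\varepsilon/2+o(1)\le\varepsilon$. ∎

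## Appendix F – Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Fix $\theta$. Applying the channel $p(\hat q\mid s)$ to $S(X)$ gives a representation of $X$ with coordinates $I(S;\hat Q)$ and $I(\hat Q;Y)$. Hence $\hat\Delta\ge0$.

Write $S_i,\hat Q_i$ for the values at $x_i$. By compactness, there is a finite family $\mathcal R$ of strictly positive kernels $r(s\mid\hat q)$ such that every kernel is pointwise at most $e^{\varepsilon/4}r$ for some $r\in\mathcal R$. The family depends only on $J$ and $\varepsilon$. Applying this to $p(s\mid\hat q)$ gives
$$e^{nI(S;\hat Q)}\le e^{nH(S)+n\varepsilon/4}\sum_{r\in\mathcal R}\prod_ir(S_i\mid\hat Q_i).$$

Given $V$, let $\bar r$ be the average of $r(\cdot\mid\hat q)$ under $\nu_V$. This is a probability distribution on the values of $S$. By Lemma 3(b),
$$\mathbb E_\gamma\Big[\prod_ir(S_i\mid\hat Q_i)\,\Big|\,V\Big]\le2\prod_i\bar r(S_i)\le2e^{-nH(S)}.$$
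Thus $\mathbb E_\gamma e^{nI(S;\hat Q)}\le2|\mathcal R|e^{n\varepsilon/4}$. The Donsker–Varadhan inequality gives
$$\mathbb E_\rho I(S;\hat Q)\le\tfrac1nD[\rho\|\gamma]+\varepsilon/4+o(1).$$

Decoding each bin by one of its points gives
$$\beta\big(I(X;Y)-I(\hat Q;Y)\big)\le\mathcal L(\theta)/n+\beta\omega .$$
By (7) and Lemma 5,
$$D[\rho\|\gamma]+\mathbb E_\rho\mathcal L=-\log\mathbb E_\gamma e^{-\mathcal L}\le n(\Phi^*+\varepsilon/2)+o(1).$$
Combining the last three displays yields $\mathbb E_\rho\hat\Delta\le3\varepsilon/4+\beta\omega+o(1)$. Since $\hat\Delta$ is bounded by a constant, Proposition 7 transfers this bound to $\theta(\tau)$ for $\tau\ge N^3$. ∎

**Proof of Theorem 4.** We first show that reweighting two probability measures $\mu,\mu'$ by the same function $f\in[1,e^B]$ multiplies their divergence by at most $e^B$.

Let $\ell(a,a')=a\log(a/a')-a+a'$. This function is nonnegative and homogeneous of degree one. For probability densities $P,P'$ and any $t>0$,
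$$\int\ell(P,tP')=D[P\|P']+t-1-\log t\ge D[P\|P'].$$
Write $\mu_f\propto f\mu$ and $\mu_f'\propto f\mu'$ for the reweighted probability measures, and put $z=\int f\,d\mu\ge1$. Then
$$D[\mu_f\|\mu'_f]\le\int\ell\Big(\frac{f\mu}z,\frac{f\mu'}z\Big)=\int\frac fz\,\ell(\mu,\mu')\le e^BD[\mu\|\mu'].$$

Let $\mu_i$ be the law of $Q_\theta(x_i)$ under $\rho$. Put $\nu=\frac1n\sum_i\mu_i$ and $\tilde\mu_i\propto e^{-\beta D[p_i\|q]}\nu$. Reweighting by $f=e^{\beta D[p_i\|q]}$ turns $\tilde\mu_i$ into $\nu$. It turns $\mu_i$ into the law $\mu_i^-$ of $Q_\theta(x_i)$ under $\rho^{-i}$. Hence
$$I(X;Q^-)\le\frac1n\sum_iD[\mu_i^-\|\nu]\le\frac{e^B}n\sum_iD[\mu_i\|\tilde\mu_i]\le e^B\Delta(Q)\le e^B\Delta(R).$$
The third inequality is Lemma 1, and the fourth is data processing in (6). Finally, $I(Q^-;Y)\le I(X;Q^-)$ because $Y-X-Q^-$ is a Markov chain. ∎
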